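# MINIMAX REGRET OF THE KALMAN TRACKING ALGORITHM WITH ADAPTED REGRESSORS AND UNKNOWN NOISE LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman filter tracks a drifting regression parameter optimally when the noises have the Gaussian laws used in its design. This paper studies its regret, that is, its excess mean square error over the optimal nonlinear filter, when the noises have other laws and the regressors depend on the data. The noises are centered and, given the data, independent of the past parameters. The initial parameter has the design law, and the design covariances are normalized to the identity. If the noises are within relative entropy $D$ per step of the design laws and the Riccati matrix is at most $\rho I$, the regret is at most $2D\rho^2$. In dimension $d\ge2$, with $\rho>2d$, no algorithm can guarantee less than $2D(\rho-2d)^2$ over this class, which admits regressors correlated with the current drift. Thus the Kalman filter is minimax, with the exact constant, as $\rho\to\infty$. The order $D\rho^2$ remains optimal under pure output feedback if $d\ge3$, $D\le1$ and the true covariances may vary with time. Finally, for $d\ge2$ and every centered i.i.d. noise of finite variance other than a rescaling of the design law, output feedback can make the Kalman error of order at least $\rho^2$ while the optimal error is $O(\rho)$.

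**Key words.** time-varying parameter, Kalman filter, nonlinear filtering, relative entropy, minimax regret, feedback

## 1. Introduction

A tracking algorithm is usually designed for a noise model that is only approximately right, and it is often run on regressors produced by feedback. It is then natural to ask how much is lost, and whether another algorithm could lose less. Consider the regression

$$y_k=\varphi_k^T\theta_k+v_k,\qquad \theta_{k+1}=\theta_k+\Delta_{k+1},\qquad k\ge0,\tag{1.1}$$

with scalar output $y_k$, regressor $\varphi_k\in\mathbb R^d$ and unknown parameter $\theta_k\in\mathbb R^d$.

**Kalman filtering (KF) algorithm.**

$$\hat\theta_{k+1}=\hat\theta_k+L_k(y_k-\varphi_k^T\hat\theta_k),\qquad L_k=\frac{P_k\varphi_k}{R+\varphi_k^TP_k\varphi_k},\tag{1.2}$$

$$P_{k+1}=P_k^++Q,\qquad P_k^+=(P_k^{-1}+R^{-1}\varphi_k\varphi_k^T)^{-1}.\tag{1.3}$$

Here $P_0>0$, $Q>0$ and $R>0$ are design values. Replacing $\theta_k,y_k,\varphi_k$ by $Q^{-1/2}\theta_k$, $R^{-1/2}y_k$, $R^{-1/2}Q^{1/2}\varphi_k$, **we take $Q=I$ and $R=1$ throughout.**

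When the initial parameter and the noises are independent and Gaussian with the design covariances, $\hat\theta_k$ is the conditional mean of $\theta_k$, even under feedback [2]. Guo [1] proved stability of the algorithm for much more general noises under a conditional excitation condition. In §1 of that paper he pointed out that it was unknown whether the KF retains any optimality for non-Gaussian noises with unavailable covariances. This question is our subject.

Several lines of research bear on it. The stability theory was extended in [3], and error approximations for slow drift were obtained under weak dependence conditions in [4]. For regressors independent of the noises, the effect of wrong covariances follows from a linear recursion [5]. For a scalar model with constant coefficients, Goggin [6] and Banerjee and Gurvich [7] showed how to improve on the KF when the non-Gaussian law is known. Hassibi and Kailath [8] bounded the $H^\infty$ norm of the KF for output errors.

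In robust filtering, Levy and Nikoukhah [9] minimized the worst error over relative entropy neighborhoods of a Gaussian model and obtained a risk-sensitive filter. The regret criterion was used for linear estimation with uncertain covariances in [10]. Relative entropy was used to compare correct and incorrect filters in [11], and recent time-uniform perturbation bounds may be found in [12]. To our knowledge, the minimax regret for data-dependent regressors has not been determined, even in order of magnitude.

Our results, under Condition 2.1 below, are the following.

(i) The relative entropy between the true conditional law of $\theta_k$ and $N(\hat\theta_k,P_k)$ satisfies a scalar linear inequality, without any excitation or mixing condition. If $P_k\le\rho I$ and the noises are within relative entropy $D$ of the design laws, the KF has regret at most $2D\rho^2$ (Theorem 2.1).

(ii) For $d\ge2$ and $\rho>2d$, every algorithm has regret at least $2D(\rho-2d)^2$ somewhere in the same class (Theorem 3.1). This answers Guo's question in the sense of asymptotic minimax regret. The example uses regressors correlated with the drift. Under output feedback alone, the KF is minimax up to a factor depending on $d$, provided that $d\ge3$, $D\le1$, $\rho$ is large and the true covariances may vary with time (Theorem 4.1).

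(iii) The growth like $\rho^2$, in place of the open-loop order $\rho$, is not caused by special noises. For $d\ge2$, it occurs under some output feedback for every i.i.d. noise that is not a rescaling of the design law (Theorem 4.2).

## 2. Regret bounds for the Kalman filter

**2.1. Preliminaries.** Besides the outputs, we allow other measured random vectors $\zeta_k$, which may be absent. Set

$$\mathcal F_k=\sigma\{y_0,\zeta_1,y_1,\dots,y_{k-1},\zeta_k\},\qquad \mathcal F_k^+=\mathcal F_k\vee\sigma\{y_k\},$$

with $\mathcal F_0$ trivial.

CONDITION 2.1.

(i) $\varphi_k$ is $\mathcal F_k$-measurable, and $\theta_0\sim N(\hat\theta_0,P_0)$.

(ii) Given $\mathcal F_k$, $v_k$ is independent of $(\theta_0,\dots,\theta_k)$. Given $\mathcal F_k^+$, the pair $(\Delta_{k+1},\zeta_{k+1})$ is independent of $(\theta_0,\dots,\theta_k)$.

(iii) The noises are square integrable, $E[v_k|\mathcal F_k]=0$ and $E[\Delta_{k+1}|\mathcal F_k^+]=0$.

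This covers independent centered noises under any output feedback $\varphi_k=\varphi_k(y_0,\dots,y_{k-1})$. It also covers a measured disturbance $\zeta_k$ that affects both $\Delta_k$ and $\varphi_k$.

DEFINITION 2.1. Let $\theta_n^*=E[\theta_n|\mathcal F_n]$ be the optimal filter, computed with the true laws. The *regret* of an $\mathcal F_n$-measurable estimate $\bar\theta_n$ is

$$\mathcal R_n(\bar\theta)=E|\bar\theta_n-\theta_n|^2-E|\theta_n^*-\theta_n|^2=E|\bar\theta_n-\theta_n^*|^2 .$$

Let $H(X)$ denote the relative entropy of the law of $X$ with respect to $N(0,I)$. Let $H(X|\mathcal G)$ denote the expected relative entropy of the conditional law of $X$ given $\mathcal G$, again with respect to $N(0,I)$. The modeling error is measured by

$$D_v=\sup_kH(v_k|\mathcal F_k),\qquad D_\Delta=\sup_kH(\Delta_k|\mathcal F_k).$$

These numbers account for wrong covariances, for non-Gaussian shapes, and for dependence between $\Delta_k$ and $\zeta_k$. We also write $\tilde\theta_k=\theta_k-\hat\theta_k$ and $\rho_k=\|P_k\|$.

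We need a conditional matrix form of the Shannon–Stam inequality. The proof follows the classical argument of [13], [14].

LEMMA 2.1. *Let $X,Y$ be square integrable, let $X$ be independent of $(Y,\zeta)$, and let $EY=0$. If $AA^T+BB^T=I$, then*

$$H(AX+BY|\zeta)\le\|A\|^2H(X)+\|B\|^2H(Y|\zeta).$$

*Proof.* Take standard normal vectors $Z,Z'$ independent of each other and of everything else. For $t>0$ put $s=(1-e^{-2t})^{1/2}$ and

$$X_t=e^{-t}X+sZ,\qquad Y_t=e^{-t}Y+sZ',\qquad W_t=AX_t+BY_t.$$

If $p_t$ is the density of $X_t$, its relative score is

$$r_X=X_t+\nabla\log p_t(X_t)=E[X_t-Z/s\,|X_t].$$

The integrated de Bruijn identity [14] states that $H(X)=\int_0^\infty E|r_X|^2dt$.

Define $r_Y$ and $r_W$ in the same way, conditionally on $\zeta$. Since $AZ+BZ'$ is standard normal, conditioning first on $(X_t,Y_t,\zeta)$ gives

$$r_W=E[Ar_X+Br_Y\,|W_t,\zeta].$$

The vectors $r_X$ and $r_Y$ are independent, and $Er_Y=0$. Hence $E|r_W|^2\le\|A\|^2E|r_X|^2+\|B\|^2E|r_Y|^2$. Integration over $t$ finishes the proof. □

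**2.2. A scalar inequality.** Let $K_k$ be the relative entropy of the conditional law of $\theta_k$ given $\mathcal F_k$ with respect to $N(\hat\theta_k,P_k)$. In [1, Thm. 2.4], stability of the vector error equation is reduced to that of a scalar equation. We show that essentially the same scalar equation controls the whole conditional law.

THEOREM 2.1. *Assume Condition 2.1 and $D_v+D_\Delta\le D<\infty$. Then, for all $n\ge1$,*

$$\frac1n\sum_{k=1}^nE\,\frac{|\hat\theta_k-\theta_k^*|^2}{\rho_k(\rho_k+1)}\le2D.\tag{2.1}$$

*If in addition $\sigma I\le P_k\le\rho I$ for $1\le k\le n$, with constants $\rho\ge\sigma\ge1$, then*

$$EK_n\le\rho\Big(D_v+\frac{D_\Delta}\sigma\Big),\qquad \mathcal R_n(\hat\theta)\le2\rho^2\Big(D_v+\frac{D_\Delta}\sigma\Big)\le2D\rho^2.\tag{2.2}$$

*The value $\sigma=1$ is always admissible.*

*Proof.* Let $K_k^+$ be the relative entropy of the law of $\theta_k$ given $\mathcal F_k^+$ with respect to $N(\hat\theta_{k+1},P_k^+)$. Let $h_k$ be that of the law of $v_k$ given $\mathcal F_k$ with respect to $N(0,1)$.

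Given $\mathcal F_k$, the pair $(\theta_k,v_k)$ has relative entropy $K_k+h_k$ with respect to $N(\hat\theta_k,P_k)\otimes N(0,1)$. This value is unchanged by the bijection $(\theta_k,v_k)\mapsto(\theta_k,y_k)$. Under the reference law, $\theta_k$ given $y_k$ is $N(\hat\theta_{k+1},P_k^+)$. Applying the chain rule and dropping the nonnegative contribution of $y_k$, we get

$$E[K_k^+|\mathcal F_k]\le K_k+h_k.$$

Next apply Lemma 2.1, conditionally on $\mathcal F_k^+$, with $Y=\Delta_{k+1}$, $\zeta=\zeta_{k+1}$ and

$$X=(P_k^+)^{-1/2}(\theta_k-\hat\theta_{k+1}),\qquad A=P_{k+1}^{-1/2}(P_k^+)^{1/2},\qquad B=P_{k+1}^{-1/2}.$$

Here $AX+BY=P_{k+1}^{-1/2}\tilde\theta_{k+1}$ and $AA^T=I-P_{k+1}^{-1}$. Thus $\|A\|^2=1-1/\rho_{k+1}$, which is $\mathcal F_k$-measurable. Whenever $P_{k+1}\ge\sigma I$, the two steps give

$$EK_{k+1}\le E\Big[\Big(1-\frac1{\rho_{k+1}}\Big)K_k\Big]+D_v+\frac{D_\Delta}\sigma,\qquad K_0=0.\tag{2.3}$$

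The entropy inequality $a^TEX\le H(X)+|a|^2/2$ implies $|EX|^2\le2H(X)$. Applied conditionally to $P_k^{-1/2}\tilde\theta_k$, it yields

$$|\hat\theta_k-\theta_k^*|^2\le2\rho_kK_k.\tag{2.4}$$

Iterating (2.3) and using (2.4) proves (2.2). For (2.1), sum (2.3) with $\sigma=1$ and use $\rho_{k+1}\le\rho_k+1$. This gives $\sum_{k=1}^nE[K_k/(\rho_k+1)]\le nD$, and (2.4) applies again. □

*Remark* 2.1. Another initial law adds $(1-1/\rho)^nK_0$ to the bound on $EK_n$. The bounds (2.2) also hold for vector outputs and for $\theta_{k+1}=F_k\theta_k+\Delta_{k+1}$, with any $\mathcal F_k$-measurable $F_k$ and the corresponding Kalman filter. In that case one centers $X$ at the filtered estimate and takes $A=P_{k+1}^{-1/2}F_k(P_k^+)^{1/2}$.

Under stochastic excitation $\rho_k$ is typically unbounded. Suppose that the excitation condition [1, Condition 3.1] holds and that the noises have bounded fifth moments. Then Lemma 4.2 and Theorem 4.1 of [1] provide $c,M>0$ such that

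$$\sup_kEe^{c\rho_k}\le M,\qquad\sup_kE|\tilde\theta_k|^4\le M.\tag{2.5}$$

COROLLARY 2.1. *Assume Condition 2.1, (2.5), and $D_v+D_\Delta\le D$ with $D>0$. Then*

$$\frac1n\sum_{k=1}^n\mathcal R_k(\hat\theta)\le CD\log^2(e+1/D),$$

*where $C$ depends only on $c$ and $M$.*

*Proof.* By (2.1), the events $\{\rho_k\le t\}$ contribute at most $2Dt(t+1)$. By the Schwarz and Jensen inequalities, their complements contribute at most $Me^{-ct/2}$. Take $t=(2/c)\log(e+1/D)$. □

**2.3. Slow variations.** When the drift is slow, both $\sigma$ and $\rho$ are large, and it is useful to have the factor $1/\sigma$ on the measurement term too. This is possible for smooth noises. Suppose that $v_k$ and $\Delta_k$ have continuously differentiable conditional densities $f_k$ and $g_k$ given $\mathcal F_k$, and put

$$r_k^v=v_k+(\log f_k)'(v_k),\qquad r_k^\Delta=\Delta_k+\nabla\log g_k(\Delta_k).$$

Both vanish under the design laws.

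THEOREM 2.2. *Assume Condition 2.1 and the above smoothness. Let $E[|r_k^v|^2|\mathcal F_k]\le J_v$ and $E|r_k^\Delta|^2\le J_\Delta$ for all $k$. If $\sigma I\le P_k\le\rho I$ for $0\le k\le n$, with $\sigma\ge1$, then*

$$\mathcal R_n(\hat\theta)\le(J_\Delta+3dJ_v)\,\rho^2/\sigma .$$

*For any deterministic regressors, $\mathcal R_n(\hat\theta)\le\max(J_v,J_\Delta)\operatorname{tr}P_n$.*

The proof is in Appendix A. The two bounds differ essentially by the condition number $\rho/\sigma$. Theorem 4.1 will show that this factor is unavoidable.

## 3. Minimax optimality

Let $\mathcal S(\rho,D)$ consist of all pairs of a system and a time $n$ such that Condition 2.1 holds, $D_v+D_\Delta\le D$, and $P_k\le\rho I$ for $k\le n$. An *algorithm* is any sequence of measurable functions of the data. It may know $\rho$, $D$, $\hat\theta_0$, $P_0$ and the rule generating the regressors, but not the noise laws.

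THEOREM 3.1. *Let $d\ge2$, $\rho>2d$ and $D>0$. Then*

$$2D(\rho-2d)^2\le\inf_{\bar\theta}\sup_{\mathcal S(\rho,D)}\mathcal R_n(\bar\theta)\le\sup_{\mathcal S(\rho,D)}\mathcal R_n(\hat\theta)\le2D\rho^2 ,$$

*where the infimum is over all algorithms.*

Thus the KF, which uses neither $D$ nor $\rho$, is minimax within the factor $(1-2d/\rho)^{-2}$, simultaneously for all $D$.

*Proof.* By Theorem 2.1, only the first inequality remains to be proved. The idea is to hide a random walk in the direction orthogonal to the regressor. The walk turns the regressor just fast enough to keep $P_k\le\rho I$.

*Step 1. Two indistinguishable systems.* Take $\hat\theta_0=0$ and $P_0=I$, and set

$$M=\lceil(\rho-2d)^2\rceil,\qquad q=\sqrt M,\qquad N=\lceil\rho\rceil-1,\qquad a=N-d+1.$$

Then $1\le q<\rho-2d+1$, $N<\rho$ and $a\ge q+1$. Call $k\bmod N$ the phase of $k$. Put $\chi_k=1$ in phases $0,\dots,a-1$, and $\chi_k=0$ otherwise.

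Let $\zeta_k$ be independent fair signs. In the plane spanned by $e_1,e_2$, define

$$x_0=0,\qquad x_{k+1}=x_k+\chi_k\zeta_{k+1}u_k,$$

where $u_k$ is a unit vector of the plane orthogonal to $x_k$, chosen as a function of $x_k$. Then $|x_k|^2=\sum_{i<k}\chi_i$. Let $n$ be the first time at which this sum equals $M$.

In phases $0,\dots,a$, let $\varphi_k=\Lambda u_k$. In the other $d-2$ phases use $\Lambda e_3,\dots,\Lambda e_d$. The constant $\Lambda$ is chosen in Step 2.

For $s=\pm1$, let $v_k\sim N(0,1)$ and

$$\Delta_{k+1}=w_{k+1}+s\sqrt{2D}\,(x_{k+1}-x_k),\qquad w_{k+1}\sim N(0,I),$$

with $\theta_0$ and all the $v_k,w_k,\zeta_k$ independent. Condition 2.1 holds, with $D_v=0$ and $D_\Delta=D$.

Write $\theta_k=\theta_k^0+s\sqrt{2D}\,x_k$. Then $\theta_k^0$ is a standard Gaussian random walk independent of the signs. Since $\varphi_k^Tx_k=0$, we have $y_k=\varphi_k^T\theta_k^0+v_k$. Hence the law of the data does not depend on $s$, and

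$$\theta_n^*=\hat\theta_n+s\sqrt{2D}\,x_n .$$

By the parallelogram identity, the two regrets of any estimate have average at least $2D|x_n|^2=2DM$.

*Step 2. The bound on $P_k$.* There are finitely many sign sequences up to time $n$, and for each of them $P_k$ converges as $\Lambda\to\infty$. It therefore suffices to prove $\|P_k\|<\rho$, $k\le n$, in this limit.

The matrix $P_k$ consists of a planar block and $d-2$ diagonal entries. Each of these entries is reset to zero once per period, so it is at most $N<\rho$.

In phases $0,\dots,a$, the planar block of $P_k^+$ is $p_kt_kt_k^T$. Here $t_k$ is a planar unit vector orthogonal to $u_k$, hence parallel to $x_k$, and $p_k=1/(t_k^TP_k^{-1}t_k)$. Suppose that $k<n$, $\chi_k=1$ and $|x_k|^2=j$. Then $j+1\le M$ and

$$x_{k+1}^TP_{k+1}^{-1}x_{k+1}=\frac j{p_k+1}+1 .$$

Consequently,

$$p_{k+1}=\frac{(j+1)(p_k+1)}{j+1+p_k}\le\frac{M(p_k+1)}{M+p_k}=q+\frac{q(q-1)}{q^2+p_k}(p_k-q).\tag{3.1}$$

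Each such step multiplies the excess $(p_k-q)_+$ by at most $(q-1)/(q+1)$. The $a\ge q+1$ such steps in a period therefore at least halve it. During the remaining $d-1$ steps, $x_k$ stays fixed and $p$ increases by $d-1$.

Since $p_0=1\le q$, induction shows that the excess is at most $d-1$ in phase $a$, and at most $2(d-1)$ in phases $0,\dots,a$. The planar block of $P_k$ thus has norm at most $q+2d-1<\rho$. □

## 4. Output feedback

The preceding example uses side signals and large regressors. In this section there are no side signals, the regressors are bounded functions of past outputs, and all noise variables are independent. We take $\hat\theta_0=0$, and write $\nu_k=y_k-\varphi_k^T\hat\theta_k$ and $S_k=1+\varphi_k^TP_k\varphi_k$.

LEMMA 4.1. *Let $|\varphi_k|\le2$. Suppose that $[n-N,n)$ contains $m$ disjoint intervals of length at most $\ell$, on each of which $\sum\varphi_k\varphi_k^T\ge\mu I$. Then*

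$$\|P_n\|\le\max\{4N,\ 32\ell^2/(m\mu)\}.$$

*Proof.* By induction from (1.3), $z^TP_n^{-1}z$ is the minimum of

$$x_0^TP_0^{-1}x_0+\sum_{k<n}\big[(\varphi_k^Tx_k)^2+|x_{k+1}-x_k|^2\big]$$

over paths with $x_n=z$. Let $|z|=1$, and suppose that the minimum is below $1/(4N)$. By the Schwarz inequality, the minimizer satisfies $|x_k|\ge1/2$ on $[n-N,n]$. Summing over one of the given intervals, with first point $i$, we get

$$\frac\mu4\le\sum(\varphi_k^Tx_i)^2\le2\sum(\varphi_k^Tx_k)^2+8\ell^2\sum|x_{k+1}-x_k|^2 .$$

So the minimum is at least $m\mu/(32\ell^2)$. □

THEOREM 4.1. *Let $d\ge3$. There are $c,C>0$, depending only on $d$, with the following property. For $\sigma\ge1$, $\rho\ge C\sigma$ and $0<D\le1$, there are $P_0$ and an output feedback with $|\varphi_k|\le1$ such that:*

(i) *$\sigma I\le P_k\le\rho I$ for all $k$ and all outputs;*

(ii) *for every algorithm there are deterministic matrices $Q_k$ for which the noises $v_k\sim N(0,1)$, $\Delta_k\sim N(0,Q_k)$ satisfy $D_\Delta\le D$, $E|r_k^\Delta|^2\le D$, and*

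$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathcal R_k(\bar\theta)\ge cD\rho^2/\sigma .$$

By (2.2), the KF has regret at most $2D\rho^2/\sigma$ on these systems. It is therefore minimax in order in all three parameters.

*Proof.* We first construct a system indexed by a large integer $T$, and then rescale time.

*Step 1. The feedback.* Let $P_0=I$ and $\varphi_0=0$. Divide the times $k\ge1$ into *cycles* of $d$ steps, with regressors

$$e_3,\ e_3,\ u,\ e_4,\dots,e_d,$$

where $u$ is a unit vector in the plane of $e_1,e_2$. Two cycles form a *round*, $T$ rounds a *segment*, and $T$ segments an *episode*.

Call the first two steps of a cycle *probes*. Put $b_k=e_1$ at the first probe, $b_k=e_2$ at the second, and $b_k=0$ at all other times. The matrix $P_k$ is block diagonal, so at probes $S_k$ is deterministic, with $2\le S_k\le d+1$.

Let $x_k=\sum b_i\nu_i/S_i$, summed over the times $i<k$ of the current episode. Choose $u\perp x_k$, with the following exception. Call a round *good* if the sine of the angle between its two vectors $u$ is at least $1/(4T+2)$. If a segment ends with fewer than $c_0T/2$ good rounds, the episode is *abandoned*, and for the rest of it $u$ alternates between $e_1$ and $e_2$. The constant $c_0\in(0,1)$ is fixed in Step 3.

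An episode has at most one such deficient segment. Hence, among any three consecutive segments, one has at least $c_0T/2$ good rounds. On a good round, $\sum\varphi_k\varphi_k^T\ge\frac12(4T+2)^{-2}I$. Apply Lemma 4.1 with $N=8dT$ and $\ell=2d$, and use $P_k\le(k+1)I$ for the initial times. For all outputs, this gives

$$I\le P_k\le C_1T\,I,\qquad C_1=C_1(d).\tag{4.1}$$

*Step 2. The noise laws.* Give each episode a sign, and let $s(k)$ be the sign of the episode containing $k$. Put $\eta=\sqrt D/6$ and

$$U_k=\eta s(k)(b_ke_3^T+e_3b_k^T),\qquad Q_{k+1}=I+U_{k+1}-\frac{U_k-\eta^2b_kb_k^T}{S_k},$$

with $U_0=0$. These matrices are deterministic, and $\|Q_k-I\|_F\le3\eta\le1/2$. The Gaussian formulas give $H(\Delta_k)\le\frac12\|Q_k-I\|_F^2\le D$ and $E|r_k^\Delta|^2\le2\|Q_k-I\|_F^2\le D$.

The system is conditionally Gaussian [2]. We claim that its conditional covariance is $P_k+U_k$. Indeed, the measurement update maps this matrix to $P_k^++(U_k-\eta^2b_kb_k^T)/S_k$, and adding $Q_{k+1}$ gives $P_{k+1}+U_{k+1}$. Since $U_k\varphi_k=\eta s(k)b_k$ is orthogonal to $\varphi_k$, the conditional law of $y_k$ is $N(\varphi_k^T\theta_k^*,S_k)$, and

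$$\theta_{k+1}^*=\theta_k^*+\frac{P_k\varphi_k+\eta s(k)b_k}{S_k}(y_k-\varphi_k^T\theta_k^*).\tag{4.2}$$

In particular, $\theta_k^*$ and $\hat\theta_k$ have the same third coordinate. At a probe, $\nu_k$ is therefore $N(0,S_k)$ and independent of $\mathcal F_k$, whatever the signs.

Now reverse the sign of one episode, and denote the new optimal filter by $\theta_k^{*\prime}$. As functions of the data, the two filters agree at the first time of that episode. Until the episode ends or is abandoned, (4.2) and $\varphi_k^Tx_k=0$ give by induction

$$\theta_k^*-\theta_k^{*\prime}=2\eta s(k)x_k.\tag{4.3}$$

The two conditional laws of $y_k$ then coincide. Hence, for $k$ in this episode, the two laws of the data agree on $\mathcal F_k$ restricted to the event that the episode has not been abandoned before $k$.

*Step 3. Separation.* Within an episode, $x_k$ has independent centered Gaussian increments of total variance at most $2T^2$. By Kolmogorov's inequality, $\max|x_k|\le4T$ with probability at least $7/8$.

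Let $u$ be the first planar regressor of a round, and let $\xi$ be the increment of $x$ between the two planar steps of that round. The covariance of $\xi$ lies between $I/(d+1)$ and $I/2$. Thus the event $\{|u^T\xi|\ge1,\ |\xi|\le2\}$ has conditional probability at least some $c_0=c_0(d)>0$. If this event occurs and $\max|x_k|\le4T$, the round is good.

By Azuma's inequality, the probability of abandonment is at most $1/8+Te^{-c_0^2T/8}$. This is at most $1/4$ for $T\ge T_0(d)$.

In the second half of an episode, $x_k$ has planar covariance at least $T^2I/(d+1)$. So, for some $c_1=c_1(d)>0$, with probability at least $1/2$ the episode has not been abandoned before $k$ and $|x_k|\ge c_1T$.

Put $h=\eta c_1T$ and $\ell_k(s)=E_s\min\{|\bar\theta_k-\theta_k^*|^2,h^2\}$. Let $s'$ be obtained from $s$ by reversing the sign of the episode containing $k$. For $k$ in a second half, (4.3) and the agreement of the laws give

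$$\ell_k(s)+\ell_k(s')\ge h^2/2 .$$

As in Assouad's method, average over independent fair signs. The time average of $\ell_k$ up to the end of any episode then has mean at least $h^2/8$. Since $\ell_k\le h^2$, the reverse Fatou lemma yields one sign sequence with $\limsup n^{-1}\sum_{k\le n}\ell_k(s)\ge h^2/8$.

*Step 4. Rescaling.* Let $\tau=\lceil2\sigma\rceil$ and start from the covariance $\tau I$. At time $\tau j$, use the $j$th regressor above divided by $\sqrt\tau$. Use zero at other times. For $\tau j<k\le\tau(j+1)$, give $\Delta_k$ the covariance $Q_{j+1}$.

Then $(\theta_{\tau j}/\sqrt\tau,\ y_{\tau j})$ is the system already constructed, and the other outputs are independent noise. In terms of that system, for $\tau j<k\le\tau(j+1)$ the new optimal estimate is $\sqrt\tau\,\theta_{j+1}^*$ and the new Riccati matrix is $\tau P_j^++(k-\tau j)I$. By (4.1) and $P_j^+\ge I/2$, this matrix lies between $\sigma I$ and $C_1\tau TI$.

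Take $T=\lfloor\rho/(C_1\tau)\rfloor$, which is at least $T_0$ if $C$ is large. Step 3 now gives the lower bound $\tau h^2/8\ge cD\rho^2/\sigma$. □

We next show that no special choice of noise is needed to produce the quadratic error of the KF.

THEOREM 4.2. *Let $d\ge2$, $P_0=I$ and $\theta_0\sim N(0,I)$. Let $\{v_k\}$ and $\{\Delta_k\}$ be centered, square integrable i.i.d. sequences, independent of each other and of $\theta_0$. Suppose that there is no $\gamma\ge0$ with $v_k\sim N(0,\gamma)$ and $\Delta_k\sim N(0,\gamma I)$. Then there are $c,C>0$, depending on $d$ and the noise laws, such that for every large $\rho$ some output feedback with $|\varphi_k|\le2$ gives*

$$P_k\le\rho I\ \text{ for all }k,\qquad\sup_kE|\theta_k-\theta_k^*|^2\le C\rho,\qquad\limsup_{n\to\infty}\frac1n\sum_{k<n}E|\theta_k-\hat\theta_k|^2\ge c\rho^2 .$$

The proof is in Appendix B. The excluded laws are a real exception: for them, with the initial covariance scaled accordingly, the KF is optimal under every feedback.

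*Remark* 4.1. For least squares with a constant parameter, adapted regressors cost only a logarithmic factor [15]. With drift, the cost can be polynomial. The constructions in Theorems 3.1 and 4.1 are related to the loss of identifiability in closed loop [16]. Here, however, two models remain indistinguishable although the Riccati matrix stays bounded.

## Conclusions

Over the class $\mathcal S(\rho,D)$ with $d\ge2$, the minimax regret is asymptotic to $2D\rho^2$ as $\rho\to\infty$, and the unmodified Kalman filter attains this value. Two questions are not settled here. One is the exact constant under output feedback alone. The other is how quickly an adaptive algorithm could learn a noise law that is known to be constant in time.

## Appendix A

*Proof of Theorem 2.2.* The error satisfies

$$\tilde\theta_{k+1}=(I-L_k\varphi_k^T)\tilde\theta_k-L_kv_k+\Delta_{k+1}.$$

Let $z_k$ solve the same equation with $z_0=0$ and with $r_k^v,r_{k+1}^\Delta$ in place of $v_k,\Delta_{k+1}$. We first show that

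$$\theta_n^*-\hat\theta_n=E[z_n|\mathcal F_n].\tag{A.1}$$

Let $\pi$ be the density of $\theta_0$. By Condition 2.1, the conditional density of $(\theta_0,\dots,\theta_n)$ given $\mathcal F_n$ is proportional to

$$\pi(\theta_0)\prod_{k<n}f_k(y_k-\varphi_k^T\theta_k)\,g_{k+1}(\theta_{k+1}-\theta_k).$$

Fix the data and a vector $a_n$. Put $a_k=(I-\varphi_kL_k^T)a_{k+1}$ and $x_k=P_ka_k$. Then $x_k=P_k^+a_{k+1}$, so that

$$x_{k+1}-x_k=a_{k+1},\qquad\varphi_k^Tx_k=L_k^Ta_{k+1}.$$

The logarithmic derivative of the density in the direction $(x_0,\dots,x_n)$ is therefore

$$-a_0^T\tilde\theta_0+\sum_{k<n}a_{k+1}^T\big[\nabla\log g_{k+1}(\Delta_{k+1})-L_k(\log f_k)'(v_k)\big]=a_n^T(z_n-\tilde\theta_n).$$

For almost all data this is conditionally integrable. An integrable directional derivative of a continuously differentiable density has integral zero, which proves (A.1).

The same fact and Condition 2.1 show that $r_0^v,r_1^\Delta,r_1^v,\dots$ is a martingale difference sequence for the filtration generated by the data and the parameters. For deterministic regressors, compare the covariance recursion of $z_k$ with

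$$P_{k+1}=(I-L_k\varphi_k^T)P_k(I-L_k\varphi_k^T)^T+L_kL_k^T+I.$$

This gives $Ez_nz_n^T\le\max(J_v,J_\Delta)P_n$, and the second assertion follows from (A.1).

In general, put $V_k=z_k^TP_k^{-1}z_k$, $\alpha_k=\varphi_k^TP_k^+\varphi_k$ and $\lambda=1-1/\rho$. We have

$$z_{k+1}=P_k^+(P_k^{-1}z_k-\varphi_kr_k^v)+r_{k+1}^\Delta,\qquad P_{k+1}^{-1}\le\lambda(P_k^+)^{-1},\qquad P_k^+\le P_k.$$

Hence

$$EV_{k+1}\le\lambda EV_k+J_vE\alpha_k+J_\Delta/\sigma .\tag{A.2}$$

Now $\alpha_k=1-\det P_k^+/\det P_k$. If $\sigma\ge2$, this implies

$$\alpha_k\le\log\det P_k-\log\det P_{k+1}+2d/\sigma .$$

If $\sigma<2$, then $\alpha_k\le1\le2d/\sigma$. In either case, any $j$ consecutive terms $\alpha_k$ with $k<n$ sum to at most $d\log(\rho/\sigma)+2dj/\sigma$. Summation by parts gives

$$\sum_{k<n}\lambda^{n-1-k}\alpha_k\le d\log(\rho/\sigma)+2d\rho/\sigma\le3d\rho/\sigma .$$

Thus (A.2) yields $EV_n\le(J_\Delta+3dJ_v)\rho/\sigma$. Finally, $\mathcal R_n(\hat\theta)\le\rho EV_n$ by (A.1). □

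## Appendix B

*Proof of Theorem 4.2.* We find a part of the error in a well-observed coordinate that can be predicted from the data. Feedback then makes it accumulate in a weakly observed coordinate.

By the Cramér–Wold theorem, after a rotation we may assume that $v_k$ and $w_k=e_1^T\Delta_k$ are not both Gaussian with the same variance. Put $\kappa=(\sqrt5-1)/2$ and $\lambda=1-\kappa=\kappa^2=1/(2+\kappa)$.

*Step 1. A predictable error.* Extend the noises to negative times. Let $X_k$ be the stationary solution of the first equation below, and define $\nu_k^0$ by the second:

$$X_{k+1}=\lambda X_k-\kappa v_k+w_{k+1},\qquad\nu_k^0=X_k+v_k .$$

We claim that there is a Lipschitz function $G$ with $|G|\le1$ such that

$$\beta=E[X_kG(\nu_{k-1}^0,\nu_{k-2}^0)]\ne0.\tag{B.1}$$

The argument is of the type used to characterize the normal law by linearity of regression [17].

If the claim fails, then $E[X_2\exp(it\nu_1^0+is\nu_0^0)]=0$ for all $s,t$. Let $\psi_X,\psi_v,\psi_w$ be the logarithmic derivatives of the characteristic functions. They are continuous near zero and vanish at zero. By independence, for small $s,t$,

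$$\lambda^2\psi_X(s+\lambda t)-\lambda\kappa\psi_v(s-\kappa t)+\lambda\psi_w(t)-\kappa\psi_v(t)=0.$$

Taking $t=0$ gives $\lambda\psi_X=\kappa\psi_v$. With $u=s-\kappa t$, it follows that

$$\lambda\kappa[\psi_v(u+t)-\psi_v(u)]=\kappa\psi_v(t)-\lambda\psi_w(t).$$

The right side does not depend on $u$. So $\psi_v$ is additive, hence linear, near zero, and then $\psi_w=\psi_v$. Thus $v_k$ and $w_k$ are Gaussian with equal variances, a contradiction.

*Step 2. The feedback.* Let $\varphi_k=e_1+\delta h_k$ with small $\delta>0$, and put $G_k=G(\nu_{k-1},\nu_{k-2})$. In each period of $d+2$ steps, let $h_k$ take the successive values

$$0,\ e_2,\dots,e_d,\quad G_ke_2,\quad-\lambda G_{k-1}e_2 .$$

The first $d$ regressors of a period are deterministic and satisfy $\sum\varphi_k\varphi_k^T\ge\delta^2I/(2d)$. Lemma 4.1, with $N$ and $m$ of order $1/\delta$, gives $P_k\le(C_2/\delta)I$; the initial times are covered by $P_k\le(k+1)I$. Choose $\delta=C_2/\rho$.

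The same bound holds for the Kalman filter that discards the last two observations of each period. That filter has deterministic gains. Its error covariance is therefore at most $\max\{1,Ev_0^2,E|\Delta_1|^2\}$ times its Riccati matrix. This proves $E|\theta_k-\theta_k^*|^2\le C\rho$.

*Step 3. The information matrix.* From now on, constants in $O(\cdot)$ are deterministic and independent of $k$ and $\delta$. By (1.3), $\Omega_k=P_k^{-1}$ satisfies

$$\Omega_{k+1}=I-M_k^{-1},\qquad M_k=I+\Omega_k+\varphi_k\varphi_k^T.$$

Separating the first coordinate from the others, write $\Omega_k=\begin{pmatrix}\omega_k&c_k^T\\c_k&N_k\end{pmatrix}$. Define $g_0=0$ and $g_{k+1}=\lambda(g_k+h_k)$ in $e_1^\perp$. We show that, after a deterministic time,

$$\|N_k\|\le\delta,\qquad\omega_k=\kappa+O(\delta^2),\qquad c_k=\delta g_k+O(\delta^2).\tag{B.2}$$

Let $F(t)=t/(1+t)$. For a unit vector $z\perp e_1$, Jensen's inequality gives $z^T\Omega_{k+1}z\le F(z^T\Omega_kz+\delta^2)$. Since $F(\delta+\delta^2)<\delta$, the first bound follows.

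Put $b=c_k+\delta h_k$ and $B=I+N_k+\delta^2h_kh_k^T$. Block inversion gives

$$\omega_{k+1}=1-\alpha,\qquad c_{k+1}=\alpha B^{-1}b,\qquad\alpha=(M_k^{-1})_{11}=(2+\omega_k-b^TB^{-1}b)^{-1}.$$

Since $M_k\ge I+\varphi_k\varphi_k^T$ and $|\varphi_k|^2\le2$, we have $\alpha\le2/3$. So eventually $|c_k|\le3\delta$. The map $\omega\mapsto1-1/(2+\omega)$ is a contraction on $[0,1]$ with fixed point $\kappa$, and the second estimate follows. Finally, $c_{k+1}=\lambda(c_k+\delta h_k)+O(\delta^2)$, which gives the third.

By the choice of $h_k$, the vector $g_{k+1}$ is bounded and

$$g_{k+1}=\text{a deterministic vector}+\lambda G_ke_2\,1\{k\equiv d\ \mathrm{mod}\ (d+2)\}.\tag{B.3}$$

*Step 4. The error of the KF.* For a random sequence $Z$, put

$$[Z]=\limsup_n\Big(\frac1n\sum_{k<n}E|Z_k|^2\Big)^{1/2}.$$

Let $\Gamma=1+[\tilde\theta]$, which we may assume finite. The vector $\xi_k=\Omega_k\tilde\theta_k$ satisfies

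$$\xi_{k+1}=(I-\Omega_{k+1})(\xi_k-\varphi_kv_k)+\Omega_{k+1}\Delta_{k+1}.\tag{B.4}$$

By (B.2), its first coordinate is $\xi_k^1=\kappa\tilde\theta_k^1+O(\delta|\tilde\theta_k|)$, and its other coordinates are $O(\delta|\tilde\theta_k|)$. Moreover,

$$\xi_{k+1}^1=\lambda(\xi_k^1-v_k)+\kappa w_{k+1}+O\big(\delta(|\tilde\theta_k|+|v_k|+|\Delta_{k+1}|)\big).$$

The sequence $\kappa X_k$ satisfies this stable recursion without the remainder. Since also $\nu_k=\varphi_k^T\tilde\theta_k+v_k$, we obtain

$$[\tilde\theta^1-X]=O(\delta\Gamma),\qquad[\nu-\nu^0]=O(\delta\Gamma).\tag{B.5}$$

The matrix $\Omega_{k+1}$ is $\mathcal F_k$-measurable, so (B.4) gives $E\xi_{k+1}=E\xi_k-E[\Omega_{k+1}\xi_k]$. Since $\Gamma<\infty$, we have $E\xi_n=o(n)$. Hence the time average of $E[\Omega_{k+1}\xi_k]$ tends to zero. By (B.2),

$$e_2^T\Omega_{k+1}\xi_k=\delta\kappa\,(e_2^Tg_{k+1})\,\tilde\theta_k^1+O(\delta^2|\tilde\theta_k|).$$

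Together with (B.5), this yields

$$\limsup_n\Big|\frac1n\sum_{k<n}E[(e_2^Tg_{k+1})X_k]\Big|=O(\delta\Gamma).$$

On the other hand, $EX_k=0$ and $G$ is Lipschitz. By (B.1), (B.3) and (B.5), every limit point of the same averages equals $\lambda\beta/(d+2)+O(\delta\Gamma)$. Since $\beta\ne0$, the product $\delta\Gamma$ is bounded below by a positive constant. For small $\delta=C_2/\rho$, this gives $[\tilde\theta]^2\ge c\rho^2$. □
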